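\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hCov}{\widehat{\operatorname{Cov}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sym}[1]{\|#1\|_{\mathrm{s}}}

\title{A Short Proof of the Recovery Guarantee for\\ Non-negative Matrix Factorization via Alternating Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Liang and Risteski showed that alternating between ReLU decoding and a covariance update recovers the features of a non-negative factorization from a constant warm start, under adversarial noise, as long as the features are linearly independent. We give a short, self-contained proof of their theorem, for the same algorithm and the same warm start, under slightly weaker conditions on sparsity and noise. With step size $1/2$, the algorithm behaves like Newton's iteration for the polar decomposition with the negative entries of the inverse removed. The AM--GM inequality then controls the diagonal, the negative entries are essentially halved at each step, and a single pointwise inequality accounts for all decoding errors caused by noise.
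\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) asks for a small set of features whose non-negative combinations explain a collection of data points. In its generative version we observe samples $y=A^*x^*+\nu$, with hidden weights $x^*\ge0$ and noise $\nu$, and wish to recover the feature matrix $A^*$. Practical methods alternate between estimating the weights and re-estimating the features.

Li, Liang and Risteski \cite{LLR16} proved that one such method, called Purification, converges geometrically from a warm start. They need neither separability nor incoherence of $A^*$, and the noise may depend arbitrarily on the weights. Their proof goes through seven lemmas on a single update, followed by an induction on coupled recurrences. We know of no later simplification.

\textbf{Overview of main results.}
We reprove the main theorem of \cite{LLR16}, the guarantee for general weight distributions under adversarial noise (Theorem~\ref{thm:main}). The proof has three short lemmas, and its only external tool is Hoeffding's inequality. It relaxes the conditions on sparsity and on noise by a factor $\mu\ge1$, the ratio between the first and second moment bounds of the weights. Our statement also spells out three dependencies left implicit in the original; see Section~\ref{sec:general}. A few more lines show that unbiased noise may be $\sqrt n$ times larger (Theorem~\ref{thm:unbiased}).

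\textbf{Technical contribution.}
The savings come from three sources.
\begin{itemize}
\item We rescale the weights to equal variance, in the analysis only, and use step size $1/2$. The update becomes a perturbed Newton step. One application of AM--GM replaces the case analysis of the diagonal.
\item We remove the noise before computing any covariance. Its effect on the decoding is dominated pointwise by a small \emph{linear} function of the weights, so second moments suffice to bound it. The noise no longer has to be carried through separate arguments for each type of entry.
\item We expand the inverse by an exact three-term identity. The errors then contract in a single quantity, and there is no system of recurrences to solve.
\end{itemize}
From \cite{LLR16} we keep the decomposition of the iterate, the symmetrized norm and the construction of a small left inverse. We also keep their central insight: the ReLU suppresses negative entries of the inverse, so negative errors should be weighted more heavily than positive ones.

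\textbf{Organization.}
Section~\ref{sec:related} discusses earlier work, and Sections~\ref{sec:problem} and~\ref{sec:algo} recall the model and the algorithm. Section~\ref{sec:simple} explains the argument for binary weights, and Section~\ref{sec:general} states the general theorems. The appendix has the complete proofs.

\section{Related work}\label{sec:related}

\textbf{Non-negative matrix factorization.}
Alternating heuristics were popularized by \cite{LS99}, and \cite{AGKM12} gave provable algorithms for small rank and for separable features. The closest successor of \cite{LLR16} is \cite{LL17}, which allows correlated weights. It analyzes a different algorithm, with decreasing thresholds, and needs a decay condition on non-binary weights. It therefore does not contain the theorem proved here.

\textbf{ICA.}
With independent weights, the model is a noisy form of non-negative independent component analysis. For noiseless, well-grounded sources, a rotation of the whitened data with non-negative outputs recovers the sources \cite{Plu02,OP04}. This principle guides our intuition, but the proof does not use it.

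\textbf{Non-convex optimization.}
Decode-and-update methods for sparse coding are analyzed in \cite{AGMM15} for incoherent dictionaries. The iteration $B\leftarrow\frac12(B+B^{-\top})$ is the classical Newton method for the orthogonal polar factor \cite{Hig86}, a matrix form of Heron's rule for square roots. Our use of AM--GM is the familiar one from the analysis of that rule.

\section{Problem definition and assumptions}\label{sec:problem}

For a matrix $H$, let $\|H\|_1$ and $\|H\|_\infty$ be its largest absolute column sum and row sum, and let $\sym H=\max\{\|H\|_1,\|H\|_\infty\}$. The data are independent copies of
\[
y=A^*x^*+\nu,\qquad A^*\in\R^{m\times n}.
\]
The assumptions are those of \cite{LLR16}.
\begin{itemize}
\item[(\textbf{A1})] $A^*$ has rank $n$.
\item[(\textbf{A2})] The coordinates of $x^*$ are independent and lie in $[0,1]$, with $\E x_i^*\le C_1/n$ and $0<c_2/n\le\E(x_i^*)^2\le C_2/n$.
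\item[(\textbf{A3})] We are given $A^{(0)}=A^*(\Sigma^{(0)}+E^{(0)})+N^{(0)}$, where $\Sigma^{(0)}\succeq(1-\ell)I$ is diagonal, $E^{(0)}$ has zero diagonal, and $\sym{E^{(0)}}\le\ell$.
\end{itemize}
The noise satisfies one of the following.
\begin{itemize}
\item[(\textbf{N1})] Adversarial noise: $\|\nu\|_\infty\le C_\nu$ almost surely.
\item[(\textbf{N2})] Unbiased noise: in addition, $\E[\nu\mid x^*]=0$.
\end{itemize}

\textbf{Remarks.}
We write $A^\dagger$ for a left inverse of $A$ of least $\|\cdot\|_\infty$ norm, and put
\[
K=\|(A^*)^\dagger\|_\infty,\qquad \mu=C_1/c_2 .
\]
Since $(x_i^*)^2\le x_i^*$, we have $\mu\ge1$. No upper bound on $\Sigma^{(0)}$ is assumed.

\section{Main algorithm}\label{sec:algo}

Let $\phi(t)=\max\{t-\alpha,0\}$, applied to vectors coordinatewise.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} (Purification \cite{LLR16}).
The input is $A^{(0)}$, a threshold $\alpha$, a step size $\eta$, a scale $r$, a batch size $M$ and a number of rounds $T$. For $t=0,\dots,T-1$:
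\begin{enumerate}
\item (Decode) Draw $M$ fresh samples, and decode each sample $y$ as $x=\phi\big((A^{(t)})^\dagger y\big)$.
\item (Update) Set $A^{(t+1)}=(1-\eta)A^{(t)}+r\eta\,\hat\E[(y-y')(x-x')^\top]$, where $(y,x)$ and $(y',x')$ are independent uniform elements of the decoded batch.
\end{enumerate}
The output is $A^{(T)}$.
\end{minipage}}
\end{center}

The average in the update equals $2\hCov(y,x)$, where $\hCov(y,x)=\hat\E[yx^\top]-\hat\E[y]\hat\E[x]^\top$ is the empirical covariance. We always take
\begin{equation}\label{eq:param}
\alpha=\frac{\sqrt\G}{\mu},\qquad \eta=\frac12,\qquad r=\frac1{2v},\qquad\text{where } v=\frac{0.9\,c_2}{n}
\end{equation}
and $\G$ is the small absolute constant in the theorems. The update then reads
\begin{equation}\label{eq:update}
A^{(t+1)}=\tfrac12\Big(A^{(t)}+\hCov(y,x)/v\Big).
\end{equation}

\section{Results for a simplified case}\label{sec:simple}

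Suppose first that the $x_i^*$ are independent Bernoulli variables with mean $s/n$, and that $N^{(0)}=0$.

\begin{thm}[Simplified case]\label{thm:simple}
There is an absolute constant $\G>0$ with the following property. In the setting above, assume (A1), (A3) and (N1) with $\ell=1/10$, $1\le s\le\G n$ and $C_\nu\le\G c/\max\{m,snK\}$, where $0\le c\le1$. Let $0<\epsilon,\delta<1$. After $O(1+\ln(1/\epsilon))$ rounds with batches of size $\mathrm{poly}(n,m,1/\epsilon,1/\delta)$, with probability at least $1-\delta$, Algorithm~1 outputs $A^*(\Sigma+E)+N$, where $\Sigma\succeq(1-\ell)I$ is diagonal, $E$ has zero diagonal, $\|E\|_1\le\epsilon+c/2$ and $\|N\|_1\le c/2$.
\end{thm}

This follows from Theorem~\ref{thm:main} with $C_1=c_2=C_2=s$. The rest of this section is informal and is not used in the proofs.

\subsection{Analysis: intuition}

Ignore noise and sampling, pretend that every weight has variance $v$, and write $A=A^*B$. If we decoded without the ReLU, then $x=B^{-1}x^*$, and \eqref{eq:update} would be
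\[
B\leftarrow\tfrac12(B+B^{-\top}).
\]
This is Newton's iteration for the polar factor. It converges to an orthogonal matrix, so it whitens the data but leaves a rotation undetermined.

The ReLU removes the rotation. With $Z=B^{-1}$, it replaces the entry $Z_{ij}$ in the update by $Z_{ij}$ times an average slope of $\phi$, a number in $[0,1]$. On the diagonal this slope is close to $1$, because the threshold is low. When $Z_{ij}<0$ it is close to $0$: increasing $x_j^*$ only lowers the input of unit $i$, which is usually inactive already. So $B$ is averaged with an almost non-negative matrix, and its negative entries die out. The only non-negative orthogonal matrix near $I$ is $I$ itself.

\subsection{Analysis: proof sketch}

\textbf{One iteration.}
A diagonal entry moves to about $\frac12(B_{ii}+Z_{ii})\ge\sqrt{B_{ii}Z_{ii}}\approx1$, however large it was. Let $e$ be the norm of the off-diagonal part of $B$, and $b$ the norm of its negative part. Up to second-order terms, a positive off-diagonal entry of $Z$ can only come from a negative entry of $B$. Hence, roughly,
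\[
b'\le\tfrac12b,\qquad e'\le\tfrac12e+\tfrac12b+e^2 .
\]

\textbf{Induction by iterations.}
These inequalities make $\max\{e,4b\}$ contract once it is at most $1/4$. Starting from $e,b\le1/10$, it is at most $1/4$ after one step.

\section{More general results}\label{sec:general}

Given a target error $0\le c\le1$, define
\[
\rho=\frac{\G}{\mu}\min\Big\{1,\frac{c}{\mu C_1}\Big\},\qquad
\beta=\min\Big\{\frac{\G c}{m},\frac{\rho}{nK}\Big\}.
\]
Up to constants, $\rho$ is the noise we tolerate at the input of the ReLU, and $\beta$ is the noise we tolerate in an entry of the update.

\begin{thm}[Adversarial noise]\label{thm:main}
There is an absolute constant $\G>0$ with the following property. Assume (A1)--(A3) and (N1) with
\[
\ell=\tfrac1{10},\qquad C_2\le2c_2,\qquad \mu C_1\le\G n,\qquad \|N^{(0)}\|_\infty\le\rho/K,\qquad C_\nu\le\beta/\mu .
\]
Let $0<\epsilon,\delta<1$, and run Algorithm~1 with the parameters \eqref{eq:param} and
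\[
T\ge1+33\ln\frac1\epsilon,\qquad M\ge\frac{n^4}{\G^2c_2^2\epsilon^2}\ln\frac{2mT}{\delta}.
\]
With probability at least $1-\delta$, the output is $A^*(\Sigma+E)+N$, where $\Sigma$ is diagonal, $E$ has zero diagonal, and
\[
\Sigma\succeq(1-\ell)I,\qquad \sym E\le\frac{\epsilon+c}2,\qquad \|N\|_1\le\frac c4+2^{-T}\|N^{(0)}\|_1 .
\]
\end{thm}

\textbf{Remarks.}
In our notation, the adversarial-noise theorem of \cite[Section~6]{LLR16} assumes $\ell=1/10$, $C_2\le2c_2$ and
\[
\mu^2C_1\le\G n,\qquad
\|N^{(0)}\|_\infty\le\frac{\G c}{\mu^2C_1K},\qquad
C_\nu\le\frac1{\mu^2}\min\Big\{\frac{\G c}{m},\frac{\G c}{\mu^2C_1nK}\Big\}.
\]
It concludes that $\Sigma\succeq(1-\ell)I$, $\|E\|_1\le\epsilon+c/2$ and $\|N\|_1\le c/2$ after $O(\ln(1/\epsilon))$ rounds with polynomial batches. Theorem~\ref{thm:main} gives this with a factor $\mu$ to spare in the first and third conditions. The comparison involves three points that are implicit in \cite{LLR16} and are needed there too.

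\emph{(i) The minimum in $\rho$.} It has no effect when $\mu C_1\ge c$, in particular when $C_1\ge1$. It only changes $\G$ when $\mu C_1=\Omega(c)$, which the original proof assumes through its requirement $\rho\le\alpha/2$. Without some such condition the statement fails. Take $A^*=(1,0)^\top$, $A^{(0)}=(1,2)^\top$, $\nu=0$, $c=1$ and a Bernoulli weight of mean $\G/2$. The minimal left inverse is $(0,\frac12)$ and annihilates the data. Every iterate is then a multiple of $A^{(0)}$, which forces $\|N\|_1\ge\Sigma$.

\emph{(ii) The batch size.} It must grow with $1/c_2$, or every sampled weight could be zero. When $C_1\ge1$ we have $1/c_2\le\mu C_1\le n$, so this dependence is absorbed into $\mathrm{poly}(n)$.

\emph{(iii) The initial residual.} We get $\|N\|_1\le c/2$ once $2^{-T}\|N^{(0)}\|_1\le c/4$. This is automatic if $\|N^{(0)}\|_1\le c/2$. Otherwise it takes $\log_2(4\|N^{(0)}\|_1/c)$ rounds, a number independent of $\epsilon$. No fixed $\eta<1$ avoids such a term: on noiseless data, the part of the iterate orthogonal to the range of $A^*$ is multiplied by exactly $1-\eta$ in each round.

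\begin{thm}[Unbiased noise]\label{thm:unbiased}
Let $c>0$ and assume (N2). Theorem~\ref{thm:main} remains true if the condition $C_\nu\le\beta/\mu$ is replaced by
\begin{equation}\label{eq:unbiased}
KC_\nu\le\rho,\qquad \mu^2KC_\nu^2\le\G\beta,
\end{equation}
and the bound on $M$ is multiplied by $\max\{1,C_\nu^2/\beta^2\}$.
\end{thm}

\textbf{Remarks.}
Since $nK\beta\le\rho\le\G$, the level $C_\nu=\sqrt n\,\beta/\mu$ always satisfies \eqref{eq:unbiased}, and it multiplies $M$ by at most $n$. This recovers the unbiased-noise theorem of \cite{LLR16} for binary weights. For general weights they state the level $\G\sqrt{cn}/(\mu\max\{m,nK\})$. Up to constants, \eqref{eq:unbiased} covers this level when $C_1,c_2=\Theta(1)$ and $c\ge1/n$, but we do not claim it in every regime. Their argument also needs the noise at the input of the ReLU to be $O(\rho)$, and with their estimates this leads to the same restrictions as \eqref{eq:unbiased}. We do not revisit their separate pre-processing algorithm for $C_2>2c_2$.

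\section{Conclusion}

With step size $1/2$, Purification is a Newton iteration in which the ReLU discards the negative entries of the inverse. Its recovery guarantee follows from one entrywise covariance estimate and one matrix identity. Independence of the weights is essential to the covariance estimate, and it would be interesting to find an equally short argument for the correlated weights of \cite{LL17}.

\appendix

\section{Preliminary}

Put $\gamma=\sqrt\G$. The notation $O(\cdot)$ hides absolute constants that do not depend on $\gamma$, and $\gamma$ is taken sufficiently small. Absolute values, the parts $H_\pm=\max\{\pm H,0\}$, and inequalities between vectors are entrywise.

The norm $\sym\cdot$ is submultiplicative, invariant under transposition, and monotone in the absolute values of the entries. If $S\succeq\sigma I$ is diagonal and $\|H\|<\sigma$ in one of our three norms, then the Neumann series gives
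\begin{equation}\label{eq:neumann}
\|(S+H)^{-1}\|\le1/(\sigma-\|H\|).
\end{equation}

The function $\phi$ is non-decreasing and $1$-Lipschitz. For real numbers with $|t|\le u$ and $|\xi|,|\xi'|\le\alpha/2$,
\begin{equation}\label{eq:relu}
0\le\phi(t+\xi)\le u,\qquad |\phi(t+\xi)-\phi(t+\xi')|\le\frac{2u}{\alpha}\,|\xi-\xi'| .
\end{equation}
For the second bound, note that both values vanish if $u\le\alpha/2$, and that otherwise $2u/\alpha\ge1$.

\section{Proofs for main algorithm}

Let $p=C_1/n$. The hypothesis $\mu p\le\gamma^2$ and the definitions give
\begin{equation}\label{eq:small}
\frac p\alpha\le\gamma,\qquad
\frac pv=\frac{10\mu}9,\qquad
\frac{p(\alpha+2p)}{v}=O(\gamma),\qquad
\frac\rho\alpha\le\gamma,\qquad
\frac\rho\alpha\cdot\frac{p^2}{v}\le\frac{2\gamma c}{n}.
\end{equation}
In both theorems we also have $KC_\nu\le\rho$.

We first equalize the variances. Since $p^2\le\gamma^2c_2/n$, we have $v\le\Var x_j^*\le2c_2/n\le\frac94v$. So the diagonal matrix $D$ with $D_{jj}=(\Var x_j^*/v)^{1/2}$ satisfies $I\preceq D\preceq\frac32I$. The vector $w=D^{-1}x^*$ has independent coordinates in $[0,1]$, with $\E w_j\le p$ and $\Var w_j=v$.

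We write the iterates as $A=A^*DB+N$, starting from $B^{(0)}=D^{-1}(\Sigma^{(0)}+E^{(0)})$ and $N^{(0)}$. As $y=A^*Dw+\nu$, the update \eqref{eq:update} is realized by
\[
B'=\tfrac12(B+\tilde B),\quad \tilde B=\hCov(w,x)/v,\qquad\qquad
N'=\tfrac12(N+\tilde N),\quad \tilde N=\hCov(\nu,x)/v .
\]
Split $B=S+F$ into its diagonal and off-diagonal parts, and set
\[
\sigma=\min_iS_{ii},\qquad e=\sym F,\qquad b=\sym{F_-}.
\]
Call the iterate \emph{admissible} if $e\le\frac14$, $\sigma\ge e+\frac12$ and $K\|N\|_\infty\le5\rho$.

\subsection{Analysis of one update step}

Fix an admissible iterate, and let $Z=B^{-1}$ and $u=|Z|w$. By \eqref{eq:neumann} we have $\sym Z\le2$. Hence $|(Zw)_i|\le u_i\le2$ and $\E u_i\le2p$. Let $\bar x=\phi(Zw)$ be the noiseless decoding.

\begin{lem}[Decoding]\label{lem:decode}
We have $\|A^\dagger\|_\infty\le3K$, and almost surely $0\le x\le u$ and $|x-\bar x|\le(66\rho/\alpha)\,u$.
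\end{lem}

\begin{proof}
The matrix $P=D^{-1}(A^*)^\dagger$ satisfies $\|P\|_\infty\le K$ and $PA=B+PN$. By \eqref{eq:neumann}, $(B+PN)^{-1}P$ is a left inverse of $A$ with norm at most $K/(\frac12-5\rho)\le3K$. Since $A^*D=(A-N)Z$,
\begin{equation}\label{eq:xi}
A^\dagger y=Zw+A^\dagger\nu-A^\dagger NZw .
\end{equation}
The last two terms have entries of size at most $3\rho$ and $30\rho$, and $33\rho\le\alpha/2$. Now apply \eqref{eq:relu}.
\end{proof}

\begin{lem}[Covariance]\label{lem:cov}
With probability at least $1-\delta/T$ over the batch, for all $i,j,k$,
\[
-\tau_{ij}\le\tilde B_{ji}\le(Z_{ij})_++\tau_{ij},\qquad
\tilde B_{ii}\ge Z_{ii}-O(\gamma),\qquad
|\tilde N_{ki}|\le5\beta,
\]
where $\tau_{ij}=O(\gamma)\big(|Z_{ij}|+(c+\epsilon)/n\big)$.
\end{lem}

\begin{proof}
\emph{Noiseless decoding.} Write $(Zw)_i=h+zw_j$, where $z=Z_{ij}$ and $h$ is independent of $w_j$. Let $w_j'$ be an independent copy of $w_j$. The usual symmetrization of a covariance gives
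\[
\Cov(w_j,\bar x_i)=\tfrac12\,\E\big[(w_j-w_j')\big(\phi(h+zw_j)-\phi(h+zw_j')\big)\big].
\]
The integrand lies between $0$ and $z(w_j-w_j')^2$, and the latter has mean $2vz$. If $z<0$, the integrand vanishes unless $h>\alpha$, because $w_j,w_j'\ge0$. This event is independent of $(w_j,w_j')$, and by Markov's inequality its probability is at most $\E u_i/\alpha\le2\gamma$. Thus
\begin{equation}\label{eq:sandwich}
-2\gamma|Z_{ij}|\le\Cov(w_j,\bar x_i)/v\le(Z_{ij})_+ .
\end{equation}
For the diagonal, write $\bar x_i=(Zw)_i-\alpha+f$, where $f=(\alpha-(Zw)_i)_+$ lies in $[0,\alpha+u_i]$. Since $\E[w_if]\ge0$,
\begin{equation}\label{eq:diag}
\Cov(w_i,\bar x_i)/v\ge Z_{ii}-\E w_i\,\E f/v\ge Z_{ii}-p(\alpha+2p)/v=Z_{ii}-O(\gamma).
\end{equation}

\emph{Noise.} We have $|w_j-\E w_j|\le w_j+p$ and
\[
\E[(w_j+p)u_i]=\Cov(w_j,u_i)+(\E w_j+p)\,\E u_i\le v|Z_{ij}|+4p^2 .
\]
Lemma~\ref{lem:decode} and \eqref{eq:small} therefore give
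\begin{align}
|\Cov(w_j,x_i-\bar x_i)|/v&\le\frac{66\rho}{\alpha}\Big(|Z_{ij}|+\frac{4p^2}v\Big)=O(\gamma)\Big(|Z_{ij}|+\frac cn\Big),\label{eq:perturb}\\
|\Cov(\nu_k,x_i)|/v&\le2C_\nu\,\E u_i/v\le4.5\,\mu C_\nu\le4.5\,\beta.\label{eq:residual}
\end{align}

\emph{Sampling.} By Hoeffding's inequality \cite{Hoe63}, the average of $M$ independent copies of a variable in $[-2,2]$ is within $\zeta$ of its mean, except with probability $2\exp(-M\zeta^2/8)$. Take $\zeta=\gamma\epsilon v/(4n)$, and apply this to the at most $5m^2$ variables $w_j$, $x_i$, $w_jx_i$, $\nu_k/C_\nu$ and $\nu_kx_i/C_\nu$. (Omit the last two if $C_\nu=0$.) By the choice of $M$, all the estimates hold with probability at least $1-\delta/T$. Each empirical covariance of these variables with $x_i$ that we need is then accurate to $4\zeta$, so
\begin{equation}\label{eq:sample}
|\tilde B_{ji}-\Cov(w_j,x_i)/v|\le\frac{\gamma\epsilon}n,\qquad
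|\tilde N_{ki}-\Cov(\nu_k,x_i)/v|\le\frac{4\zeta C_\nu}v\le\frac\beta2 .
\end{equation}
Combining \eqref{eq:sandwich}--\eqref{eq:sample} proves the lemma.
\end{proof}

\begin{lem}[Newton step]\label{lem:step}
On the event of Lemma~\ref{lem:cov}, the next iterate satisfies $\sigma'\ge0.9$, $K\|N'\|_\infty\le5\rho$, and
\[
e'\le\frac e2+\frac{b+2e^2}{2\sigma^2}+\theta,\qquad b'\le\frac b2+\theta,\qquad\text{where }\theta=O(\gamma)(e+c+\epsilon).
\]
\end{lem}

\begin{proof}
The bound on $N'$ holds because $K\|\tilde N\|_\infty\le5nK\beta\le5\rho$. Substituting $Z=S^{-1}-ZFS^{-1}$ into the right side of $Z=S^{-1}-S^{-1}FZ$ gives
\begin{equation}\label{eq:inverse}
Z=S^{-1}+S^{-1}(R-F)S^{-1},\qquad R=FZF,\qquad \sym R\le2e^2 .
\end{equation}
On the diagonal, $S_{ii}Z_{ii}=1+R_{ii}/S_{ii}\ge1-2e^2/(e+\frac12)\ge\frac56$. By AM--GM,
\[
B'_{ii}\ge\tfrac12(S_{ii}+Z_{ii})-O(\gamma)\ge\sqrt{5/6}-O(\gamma)\ge0.9 .
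\]
Off the diagonal, Lemma~\ref{lem:cov} and \eqref{eq:inverse} give
\[
2|F'_{ji}|\le|F_{ji}|+\frac{(F_{ij})_-+|R_{ij}|}{\sigma^2}+\tau_{ij},\qquad
2(F'_{ji})_-\le(F_{ji})_-+\tau_{ij}.
\]
By \eqref{eq:inverse}, the off-diagonal part of $Z$ has symmetrized norm at most $(e+2e^2)/\sigma^2\le6e$. So the off-diagonal part of $(\tau_{ij})$ has symmetrized norm $O(\gamma)(e+c+\epsilon)$. Taking norms in the last display finishes the proof.
\end{proof}

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each batch is fresh. So with probability at least $1-\delta$, the event of Lemma~\ref{lem:cov} occurs in every round that starts from an admissible iterate. Assume this, and let $\Phi_t=\max\{e_t,4b_t\}$.

Initially $\sigma_0\ge0.6$ and $b_0\le e_0\le0.1$, so the initial iterate is admissible. Lemma~\ref{lem:step} gives
\[
e_1\le0.05+\frac{0.12}{0.72}+O(\gamma)\le\frac14,\qquad b_1\le0.05+O(\gamma)\le\frac1{16}.
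\]
Thus the conditions $\Phi_t\le\frac14$, $\sigma_t\ge0.9$ and $K\|N^{(t)}\|_\infty\le5\rho$ hold at $t=1$.

Whenever they hold, the iterate is admissible and $b_t+2e_t^2\le\frac34\Phi_t$. Lemma~\ref{lem:step} preserves the last two conditions. Since $\frac12+\frac{0.75}{1.62}<0.963$, it also gives
\[
\Phi_{t+1}\le0.963\,\Phi_t+O(\gamma)(\Phi_t+c+\epsilon)\le0.97\,\Phi_t+\frac{c+\epsilon}{400}\le\frac14 .
\]
So this recurrence holds for all $1\le t<T$. As $0.97^{T-1}\le\epsilon$, we obtain $\Phi_T\le\epsilon/4+(c+\epsilon)/12$.

Take $\Sigma=DS^{(T)}$ and $E=DF^{(T)}$. Then $\Sigma\succeq0.9\,I$ and $\sym E\le\frac32\Phi_T\le(\epsilon+c)/2$. Finally, $\|\tilde N\|_1\le5m\beta\le c/4$ in every round, so $\|N^{(T)}\|_1\le c/4+2^{-T}\|N^{(0)}\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbiased}]
Apart from $KC_\nu\le\rho$, the bound on $C_\nu$ was used only in \eqref{eq:residual} and \eqref{eq:sample}. The larger batch lets us divide $\zeta$ by $\max\{1,C_\nu/\beta\}$, which restores \eqref{eq:sample}.

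For \eqref{eq:residual}, let $x^\circ=\phi(Zw-A^\dagger NZw)$. This is a function of $x^*$, so (N2) gives $\Cov(\nu_k,x_i)=\E[\nu_k(x_i-x_i^\circ)]$. By \eqref{eq:relu} and \eqref{eq:xi}, $|x_i-x_i^\circ|\le6KC_\nu u_i/\alpha$. Hence
\[
|\Cov(\nu_k,x_i)|/v\le\frac{12KC_\nu^2\,p}{\alpha v}\le\frac{14\mu^2KC_\nu^2}{\gamma}\le14\gamma\beta\le4.5\,\beta .
\]
This is the bound needed in place of \eqref{eq:residual}, and the remaining steps are unchanged.
\end{proof}

\end{document}
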